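\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\vect}{vec}

\title{\bf Minimax Optimality of Null-Preserving Transformations in
High-Dimensional Two-Sample Covariance Testing}
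\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applying one nonsingular linear transformation to two samples leaves the
hypothesis of equal covariance matrices intact, but changes the power of an
$\ell_2$-type test. Shu and Zhu (2026) proposed this as a way of using
structural information and left open how to choose the transformation. We
show that, for populations with bounded kurtosis, a well-chosen transformation
achieves nearly everything that any test can. Let the alternatives be separated
from the null in a seminorm of cotype 2. This covers every quadratic
discrepancy, and the $\ell_q$ and Schatten-$q$ norms, $1\le q\le2$, of any
linear function of the covariance difference. In every dimension $p$ and at
every reference covariance, the $\ell_2$ test after a single transformation
attains the minimax sample size among all tests, up to a factor of order
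$(\log p)^{3/2}$. This factor cannot be improved. For quadratic discrepancies
the best transformation solves a semidefinite program. It can be learned at the
cost of a constant factor when $p$ is at most a small multiple of the larger
sample size, and selection among $L$ candidates costs a factor $\log L$ in any
dimension. The tests control size in finite samples. We give explicit rates for
gene-set and network alternatives.
\end{abstract}

\section{Introduction}

A comparison of two covariance matrices is seldom equally concerned with all
possible differences. In a gene-expression study, interest may lie in
co-expression within known pathways, along the edges of a regulatory network,
or in a few scientific contrasts. When there are many variables, a test that
ignores such information can need far more observations than one that uses it.

The usual response is to design a statistic for each structure. There are
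Frobenius-norm tests for dense differences (Schott, 2007; Li and Chen, 2012),
maximum-type tests for sparse differences (Cai, Liu and Xia, 2013), and tests
based on projections (Wu and Li, 2020). Optimality has also been studied one
structure at a time, with Gaussian least favorable distributions. Cai and Ma
(2013) treated the Frobenius norm and Butucea and Zgheib (2016) treated entries
that decay away from the diagonal, both for one sample. Cai, Liu and Xia (2013)
and Han, Xu and Zhou (2018) treated sparse two-sample alternatives. Recently,
Hansen, Ploberger and Tong (2026) proved local optimality of Frobenius tests
against dense alternatives, and Wang (2026) found the maximin power of tests
based on one quadratic form in a spiked model for means.

Shu and Zhu (2026) suggested keeping the $\ell_2$ statistic and changing the
coordinates instead. Both samples are multiplied by a nonsingular matrix $A$,
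which carries the structural information. They work under moment conditions,
measure the effect of $A$ by a signal ratio, and prove size and power results
in a regime that requires $p^2=o(n)$. They claim no optimality for their choice
of $A$, and list other targets and adaptive selection as open problems.

Behind these problems is the question of how much a transformation can do.
There is reason to expect little. A quadratic form in the sample covariance
difference has about $p^4/8$ free coefficients, a transformation has $p^2$, and
an optimal test need not be quadratic at all. We prove that, when only moment
conditions are available, the remaining freedom is worth at most a logarithmic
factor.

Our contributions are as follows. First, we determine the minimax separation,
up to $(\log p)^{3/4}$, for every discrepancy of cotype 2, every reference
covariance and every dimension, and show that one transformation attains it. In
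particular, every quadratic statistic is dominated, up to a logarithm in its
worst-case signal ratio, by a single transformed $\ell_2$ statistic at all
alternatives simultaneously. Second, we show that the exponent $3/4$ is exact.
Third, we show how to compute the transformation, estimate it, and select it
from many candidates while controlling size.

Results of the same kind are known in other problems. Linear estimators are
nearly minimax over orthosymmetric quadratically convex sets (Donoho, Liu and
MacGibbon, 1990), and many optimal tests for discrete distributions are
$\ell_2$ tests applied after a null-preserving map (Diakonikolas and Kane,
2016). Our proof combines Ingster's lower bound for a Gaussian mean (see
Ingster and Suslina, 2003) with ideas from operator space theory. The rate is a
real symmetric version of the $(2,oh)$-summing norm of Pisier (1996).
Lemma~\ref{lem:gt} is the noncommutative little Grothendieck inequality
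(Pisier, 1978, 1986; Haagerup, 1985), which we reprove by a truncation argument
like that of Haagerup and Musat (2007). Splitting a matrix by eigenvalue ratios
at a logarithmic cost follows Pisier and Shlyakhtenko (2002). Junge (2005)
showed that their logarithm is needed, and harmonic weights play a related role
in Regev and Vidick (2014). To our knowledge, the link between these
inequalities and covariance testing, the least favorable populations and the
sharp exponent are new.

Section~\ref{sec:main} defines the test and states the results.
Section~\ref{sec:examples} works out examples, and
Section~\ref{sec:conclusion} discusses limitations. All proofs are in the
Appendix.

\section{Main Results}\label{sec:main}

\subsection{Problem Setup}

For $i=1,2$, let $y_{i1},\dots,y_{in_i}$ be i.i.d.\ in $\R^p$ with mean $\mu_i$
and covariance $\Sigma_i\succ0$. The samples are independent and are labeled so
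that $n_1\ge n_2$. Put $n=n_2$ and $\Delta=\Sigma_2-\Sigma_1$. We test
\[
H_0:\Delta=0\qquad\text{against}\qquad H_1:N(\Delta)\ge\eps,
\]
where the \emph{discrepancy} $N$ is a nonzero seminorm on the symmetric
$p\times p$ matrices. We call $N$ \emph{quadratic} if
$N(\Delta)=\|\cL\Delta\|$ for a linear map $\cL$ into a Euclidean space. The
Frobenius, operator and Schatten-$q$ norms are $\|\cdot\|_\F$,
$\|\cdot\|_\op$ and $\|\cdot\|_{S_q}$. The letters $\xi_1,\xi_2,\dots$ denote
independent uniform random signs.

\begin{assumption}\label{ass:moment}
For a fixed $K>3$, each $i$ and every $v\in\R^p$,
$\E\{v^\top(y_{i1}-\mu_i)\}^4\le K(v^\top\Sigma_iv)^2$.
\end{assumption}

\begin{assumption}\label{ass:cotype}
$N$ has cotype 2 with constant $\kappa$, that is,
$\sum_jN(X_j)^2\le\kappa^2\,\E N(\sum_j\xi_jX_j)^2$ for every finite family
$(X_j)$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:moment} is unchanged by nonsingular transformations, and it
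follows from the conditions in Remark 2 of Shu and Zhu (2026). The two
distributions may differ under $H_0$. Assumption~\ref{ass:cotype} holds with
$\kappa=1$ for every quadratic discrepancy, and so for any banding, tapering,
weighting or list of linear contrasts. It holds with an absolute constant for
the $\ell_q$ or Schatten-$q$ norm of any linear image of $\Delta$ when
$1\le q\le2$ (Ledoux and Talagrand, 1991, Section 9.2; Tomczak-Jaegermann,
1974).
\end{remark}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$ and a reference matrix
$\Sigma\succ0$. Consider all pairs of populations that satisfy
Assumption~\ref{ass:moment} and $\Sigma_1\preceq\Sigma$. The \emph{minimax
separation} $\eps^*(N,\Sigma)$ is the infimum of the $\eps$ for which some test
has, on this class, size at most $\alpha$ under $H_0$ and power at least
$1-\beta$ under $H_1$. Taking $\Sigma$ proportional to $I_p$ gives the usual
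condition of bounded eigenvalues. Throughout, $c$ and $C$, with or without
subscripts, are positive constants that depend at most on $K,\alpha,\beta$.

\subsection{Test Statistic and Calibration}

We use an unbiased $\ell_2$ statistic of the type introduced by Li and Chen
(2012). To remove the means, let $m=\lfloor n/2\rfloor$ and
$x_{ij}=(y_{i,2j-1}-y_{i,2j})/\sqrt2$ for $j\le m$. For nonsingular $A$, put
$D_j=A(x_{2j}x_{2j}^\top-x_{1j}x_{1j}^\top)A^\top$ and
\[
T_A=\binom m2^{-1}\sum_{j<k}\tr(D_jD_k),\qquad
V_A=\binom m2^{-1}\sum_{j<k}(x_{1j}^\top A^\top Ax_{1k})^2 .
\]
These estimate $\|A\Delta A^\top\|_\F^2$ and $\|A\Sigma_1A^\top\|_\F^2$. The
test $\phi_A$ rejects when $mT_A>12K\alpha^{-1/2}V_A$. Its power is governed by
the signal ratio
\[
J(A,\Delta)=\frac{n\|A\Delta A^\top\|_\F^2}{\|A\Sigma_1A^\top\|_\F^2}.
\]

\begin{theorem}\label{thm:test}
Suppose that Assumption~\ref{ass:moment} holds and that $A$ is deterministic
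and nonsingular. There is a constant $C_1$ such that, for all $n\ge C_1$ and
all $p$, the test $\phi_A$ has size at most $\alpha$ under $H_0$, and power at
least $1-\beta$ whenever $J(A,\Delta)\ge C_1$.
\end{theorem}

\begin{remark}
If the two centered populations have the same law under $H_0$, the $D_j$ are
symmetrically distributed. The multiplier bootstrap that replaces $D_j$ by
$\xi_jD_j$ then controls size in finite samples without knowledge of $K$. The
power statement of Theorem~\ref{thm:test} also holds for this calibration.
\end{remark}

\begin{remark}\label{rem:stud}
Coordinatewise studentization is compatible with any choice of $A^\top A$.
Multiplying $A$ on the left by a scalar and an orthogonal matrix changes
neither $\phi_A$ nor $J$, and can give $A\Sigma_1A^\top$ a unit diagonal. If
$\Sigma_2\preceq2\Sigma_1$ and Assumption 2 of Shu and Zhu (2026) then holds
with constant $c_H$, their studentized signal ratio is at least
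$c_HJ(A,\Delta)/(50K^2)$.
\end{remark}

\subsection{The Optimal Transformation}

We consider the transformations whose $\ell_2$ signal dominates the
discrepancy, and choose among them one with the least noise. Define
\begin{align*}
\cA(N)&=\{A\text{ nonsingular}:N(X)\le\|AXA^\top\|_\F\text{ for all symmetric }X\},\\
\rho(N,\Sigma)&=\inf_{A\in\cA(N)}\|A\Sigma A^\top\|_\F .
\end{align*}
Then $0<\rho(N,\Sigma)<\infty$, and $\rho(N,\Sigma)\ge N(\Sigma)$. Since $J$ is
unchanged by rescaling $A$, we have for $\Sigma_1=\Sigma$
\begin{equation}\label{eq:maximin}
\sup_A\ \inf_{N(\Delta)\ge\eps}J(A,\Delta)=\frac{n\eps^2}{\rho(N,\Sigma)^2},
\end{equation}
where the infimum is over symmetric matrices. Thus $\rho/\sqrt n$ is the
separation at which the best transformation guarantees a signal ratio of one.
Write $\sym X=(X+X^\top)/2$, and extend $N$ to all square matrices by
$N(X)=N(\sym X)$.

\begin{proposition}\label{prop:sdp}
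Let $N$ be quadratic, and let $Q$ be the symmetric matrix with
$N(\Sigma^{1/2}X\Sigma^{1/2})^2=\vect(X)^\top Q\vect(X)$ for all
$X\in\R^{p\times p}$. Then
\begin{equation}\label{eq:sdp}
\rho(N,\Sigma)^2=\min\left\{\tr R:\ Z\succeq Q,\
\begin{pmatrix}R\otimes I_p&Z\\ Z&I_p\otimes R\end{pmatrix}\succeq0\right\},
\end{equation}
where $R$ and $Z$ are symmetric. For every feasible $R$ and every $t>0$, the
matrix $A=(R+tI_p)^{1/4}\Sigma^{-1/2}$ belongs to $\cA(N)$ and has
$\|A\Sigma A^\top\|_\F^2=\tr R+tp$.
\end{proposition}

\subsection{Power Analysis}

Equation \eqref{eq:maximin} compares transformations with each other. The main
theorem compares them with all tests.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:moment} and \ref{ass:cotype} hold and that
$n\ge C_1$. For every $p$ and every $\Sigma\succ0$,
\begin{equation}\label{eq:main}
\frac{c}{\kappa^3\log^{3/4}(2p)}\,\frac{\rho(N,\Sigma)}{\sqrt n}
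\ \le\ \eps^*(N,\Sigma)\ \le\ C\,\frac{\rho(N,\Sigma)}{\sqrt n}.
\end{equation}
The upper bound is attained by $\phi_A$ for any $A\in\cA(N)$ with
$\|A\Sigma A^\top\|_\F\le2\rho(N,\Sigma)$.
\end{theorem}

Hence, if any test detects all alternatives with $N(\Delta)\ge\eps$ from
samples of sizes $n_1\ge n$, one transformed $\ell_2$ test does so from
$C\kappa^6n\log^{3/2}(2p)$ observations per sample.

\begin{remark}\label{rem:lf}
The lower bound does not rely on heavy tails or on an unknown null
distribution. In its proof the first population is one known law $P_0$ with
covariance $\Sigma$, and under the null the second population is also $P_0$.
All populations are mixtures of centered Gaussian laws with sub-exponential
marginals, and $K$ may be arbitrarily close to the Gaussian value 3. If
$p<n^2$, the alternatives also satisfy
$\Sigma/2\preceq\Sigma_2\preceq2\Sigma$.
\end{remark}

Among quadratic statistics, the comparison needs no condition on the set of
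alternatives. For a nonzero linear map $\cL$, the unbiased estimator of
$\|\cL\Delta\|^2$ constructed as above has null standard deviation of order
$n^{-1}\|\Cov\{\cL(xx^\top)\}\|_\F$ when $x_{11}$ and $x_{21}$ are distributed
as $x$. Let $\nu(\cL,\Sigma)$ be the supremum of
$\|\Cov\{\cL(xx^\top)\}\|_\F$ over centered $x$ that have covariance $\Sigma$
and satisfy Assumption~\ref{ass:moment}. The worst-case signal ratio of $\cL$
is then $J_\cL(\Delta)=n\|\cL\Delta\|^2/\nu(\cL,\Sigma)$. For
$\cL X=AXA^\top$ it is at least $J(A,\Delta)/K$, by Lemma~\ref{lem:var}.

\begin{corollary}\label{cor:complete}
Let $\Sigma_1=\Sigma$. For every nonzero $\cL$ there is a nonsingular $A$ such
that
\[
J(A,\Delta)\ge\frac{c}{\log^{3/2}(2p)}\,J_\cL(\Delta)
\qquad\text{for all symmetric }\Delta .
\]
\end{corollary}

The upper bound in \eqref{eq:main} has the right order in many cases; see
Section~\ref{sec:examples}. The next theorem shows that the lower bound is also
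attained, so the logarithm is the true worst-case cost of using only a
transformation.

\begin{theorem}\label{thm:sharp}
For every $p\ge32$ there is a quadratic discrepancy $N$ such that, for all
$n\ge Cp$,
\[
\eps^*(N,I_p)\le\frac{C}{\log^{3/4}(2p)}\,\frac{\rho(N,I_p)}{\sqrt n}.
\]
\end{theorem}

\subsection{Data-Driven Selection of the Transformation}

The best transformation depends on $\Sigma_1$, and several discrepancies may be
of interest. We handle both points with one procedure. Use the first
$\lfloor n_i/2\rfloor$ observations of each sample as training data, and
compute from them any nonsingular candidates $\hat A_1,\dots,\hat A_L$. From
the remaining data form $b=\lceil8\log\{2L/\min(\alpha,\beta)\}\rceil$ disjoint
blocks, each with $\lfloor n/(2b)\rfloor$ observations per sample. Apply every
$\phi_{\hat A_l}$ at level $1/4$ to every block. Reject $H_0$ if some candidate
rejects in more than half of the blocks.

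Given discrepancies $N_1,\dots,N_L$ and a ridge $\gamma\ge0$, the
\emph{plug-in candidates} are defined as follows. Let $\hat\Sigma$ be the
average of $x_{1j}x_{1j}^\top$ over the $\lfloor n_1/4\rfloor$ training pairs
of the first sample. Let $\hat A_l$ minimize
$\|A(\hat\Sigma+\gamma I_p)A^\top\|_\F$ over $\cA(N_l)$ to within a factor 2.
If $\hat\Sigma+\gamma I_p$ is singular, take $\hat A_l=I_p$.

\begin{theorem}\label{thm:select}
Suppose that Assumption~\ref{ass:moment} holds and that $n\ge C\log(2L)$.
\begin{enumerate}
\item[(i)] For any candidates and any $p$, the test has size at most $\alpha$.
Given the training data, its power is at least $1-\beta/2$ whenever
$\max_lJ(\hat A_l,\Delta)\ge C\log(2L)$.
\item[(ii)] Suppose that $\tr\{\Sigma_1(\Sigma_1+\gamma I_p)^{-1}\}\le cn_1$.
With the plug-in candidates, the power is at least $1-\beta$ whenever, for some
$l$,
\[
N_l(\Delta)\ge C\rho(N_l,\Sigma_1+\gamma I_p)\sqrt{\log(2L)/n}.
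\]
\end{enumerate}
\end{theorem}

Take $L=1$, $\gamma=0$ and $p\le cn_1$. Then one test attains the upper bound
in \eqref{eq:main} with $\Sigma=\Sigma_1$, for every unknown $\Sigma_1$ and
whatever its condition number. The estimated transformation need not be
consistent.

\begin{remark}
The factor $\log L$ cannot be removed. Let the data be standard Gaussian, and
under the alternative give one of $L$ coordinates of the second population,
chosen uniformly, the variance $1+\eps$. The $\chi^2$ divergence from the null
is $\{(1-\eps^2)^{-n/2}-1\}/L$. It tends to zero as $L\to\infty$ if
$\eps^2=\log L/(2n)\le1/2$.

The range $q\le2$ in Remark 1 cannot be enlarged either. Let $N(\Delta)$ be the
$\ell_q$ norm of the diagonal of $\Delta$, with $q>2$. Every $A\in\cA(N)$ has
$(A^\top A)_{aa}\ge1$ for all $a$, so $\rho(N,I_p)^2\ge p$. Now apply
Theorem~\ref{thm:select}(i) to the $p$ diagonal candidates that have one entry
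1 and the others $1/p$. This gives
$n\eps^*(N,I_p)^2\le Cp^{2/q}\log(2p)$ for $n\ge C\log(2p)$. Here selection
does what no single transformation can.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Gene Sets, Projections and Schatten Norms}

Let $G_1,\dots,G_r$ be matrices with $p$ columns. They may select overlapping
gene sets, project the data, or be transformations themselves. The sum of their
$\ell_2$ signals is dominated by that of one explicit transformation, with no
logarithmic loss.

\begin{corollary}\label{cor:sets}
Let $n\ge C_1$. In both cases below, $\rho(N,\Sigma)=N(\Sigma)$ and
$cN(\Sigma)\le\sqrt n\,\eps^*(N,\Sigma)\le CN(\Sigma)$.
\begin{enumerate}
\item[(i)] $N(\Delta)^2=\sum_k\|G_k\Delta G_k^\top\|_\F^2$. A solution of
\eqref{eq:sdp} is $R=\sum_k(\Sigma^{1/2}G_k^\top G_k\Sigma^{1/2})^2$.
\item[(ii)] $N(\Delta)=\|\Delta\|_{S_q}$ with $1\le q\le2$. An optimal $A$ is
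proportional to $\Sigma^{(q-2)/4}$.
\end{enumerate}
\end{corollary}

By (i) with $r=1$, every transformation is rate-optimal for its own
discrepancy. This clarifies the choice
$A=\Sigma_{\rm tar}^{1/2}\Sigma_1^{-1/2}$ with a fixed positive equicorrelation
target, which is the unregularized null version of the rule of Shu and Zhu
(2026). Write $\tilde\Delta=\Sigma_1^{-1/2}\Delta\Sigma_1^{-1/2}$. Whitening
alone gives $J=n\|\tilde\Delta\|_\F^2/p$. The equicorrelation target multiplies
this by a factor of order $p$ if $\tilde\Delta\propto\mathbf 1\mathbf 1^\top$,
and divides it by a factor of order $p$ if $\tilde\Delta\mathbf 1=0$.

\subsection{Network Alternatives}

Let $\mathcal G$ be a simple graph on the variables with maximum degree
$d_{\max}\ge1$, and let $N(\Delta)^2$ be the sum of $\Delta_{ab}^2$ over its
edges. Define $s(\mathcal G)=\max\sum_i\sqrt{d_i}$. The maximum is over
collections of vertex-disjoint stars in $\mathcal G$, and $d_i\ge1$ is the
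number of leaves of the $i$th star.

\begin{corollary}\label{cor:graph}
We have $s(\mathcal G)/2\le\rho(N,I_p)^2\le2s(\mathcal G)$. For $n\ge C_1$ and
a maximizing collection of stars,
\[
\frac{c\,s(\mathcal G)}{\sqrt{1+\log d_{\max}}}
\le c\Big\{\sum_{i,i'}\min(d_i,d_{i'})\Big\}^{1/2}
\le n\,\eps^*(N,I_p)^2\le Cs(\mathcal G).
\]
The upper bound is attained by multiplying the center of the $i$th star by
$d_i^{1/8}$, its leaves by $d_i^{-1/8}$, and isolated vertices by a
sufficiently small positive number.
\end{corollary}

For $k$ hubs with $d$ separate targets each, the squared minimax separation has
exact order $k\sqrt d/n$. The untransformed statistic needs $kd/n$ to reach a
signal ratio of order one.

\section{Concluding Remarks}\label{sec:conclusion}

Under a kurtosis bound, a change of coordinates followed by an $\ell_2$ test is
minimax for every discrepancy of cotype 2, up to a factor $(\log p)^{3/2}$ in
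sample size that is sharp in the worst case. Designing a test for a quadratic
alternative therefore reduces to the program \eqref{eq:sdp}.

The results have three limitations. They concern the moment model. If the data
are known to be Gaussian, other statistics can do better: in the hub example
with $\Sigma_1=I_p$, the edge statistic then has null standard deviation of
order $\sqrt{kd}/n$. Next, the critical values are conservative and the
constants have not been optimized. Finally, when $p\gg n_1$ and no useful upper
bound on $\Sigma_1$ is known, Theorem~\ref{thm:select} pays for a ridge, and we
do not claim that this cost is the smallest possible.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Multiplying the data by $\Sigma^{-1/2}$ and replacing $N$ by
$N(\Sigma^{1/2}\cdot\Sigma^{1/2})$ leaves $K$, $\kappa$, $\rho$, $\nu$ and
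$\eps^*$ unchanged. It therefore suffices to prove lower bounds for
$\Sigma=I_p$. They pass through the quantity
\begin{equation}\label{eq:ell}
\ell(N)=\max\Bigg\{\Big(\sum_{j=1}^{p+1}N(B_j)^4\Big)^{1/4}:\
B_j\in\R^{p\times p},\ \sum_{j=1}^{p+1}B_jB_j^\top\preceq I_p\Bigg\}.
\end{equation}
The $B_j$ need not be symmetric, and $\sum_jB_j^\top B_j$ is not constrained.
Lemma~\ref{lem:lower} shows that testing is hard when $\ell(N)$ is large.
Lemma~\ref{lem:factor} constructs a good transformation when it is small.

\begin{lemma}\label{lem:var}
\textup{(a)} Let $D_1,\dots,D_m$, $m\ge2$, be i.i.d.\ in a Euclidean space with
mean $\theta$ and covariance $\Gamma$. Then
$U=\binom m2^{-1}\sum_{j<k}\langle D_j,D_k\rangle$ has mean $\|\theta\|^2$ and
\[
\Var U\le4\|\theta\|^2\|\Gamma\|_\F/m+4\|\Gamma\|_\F^2/m^2 .
\]
\textup{(b)} Let $x$ be centered, have covariance $\Sigma$ and satisfy
Assumption~\ref{ass:moment}. For all square $G$ and $A$,
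\[
\E(x^\top Gx)^2\le K\|\Sigma^{1/2}G\Sigma^{1/2}\|_{S_1}^2,\qquad
\|\Cov\{\vect(Axx^\top A^\top)\}\|_\F\le K\|A\Sigma A^\top\|_\F^2 .
\]
\end{lemma}

\begin{proof}
The Hoeffding decomposition gives
$\Var U=4\theta^\top\Gamma\theta/m+2\|\Gamma\|_\F^2/\{m(m-1)\}$, which implies
(a). For (b), put $z=\Sigma^{-1/2}x$. For unit vectors $u,v$, the
Cauchy--Schwarz inequality gives $\E(u^\top z)^2(v^\top z)^2\le K$. The first
bound follows from the singular value decomposition of
$\Sigma^{1/2}G\Sigma^{1/2}$ and Minkowski's inequality. For the second, bound
the covariance by the second-moment matrix. With $M=A^\top A$ and an
independent copy $x'$, the squared Frobenius norm of that matrix is
\[
\E(x^\top Mx')^4\le K\,\E(x^\top M\Sigma Mx)^2\le K^2\{\tr(M\Sigma M\Sigma)\}^2
=K^2\|A\Sigma A^\top\|_\F^4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:cotype},
$\eps^*(N,I_p)\ge c\,\ell(N)/(\kappa\sqrt n)$.
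\end{lemma}

\begin{proof}
Let $d=p+1$, and let $B_1,\dots,B_d$ attain $\ell=\ell(N)$. Write
$B(\theta)=\sum_j\theta_jB_j$ for $\theta\in\R^d$, and define $\delta>0$ by
$\delta^2=\min\{1/2,(K-3)/6\}$. Let $P_\theta$ be the law of
\begin{equation}\label{eq:model}
y=\frac1{\sqrt2}\Big[\{I_p+\delta B(g)\}z
+\Big(I_p-\delta^2\sum_jB_jB_j^\top\Big)^{1/2}z'\Big],
\end{equation}
where $g-\theta$, $z$ and $z'$ are independent standard Gaussian vectors. Then
$y$ is centered, with covariance
\begin{equation}\label{eq:sigmatheta}
\Sigma_\theta=\tfrac12\big[\{I_p+\delta B(\theta)\}\{I_p+\delta B(\theta)\}^\top+I_p\big].
\end{equation}
In particular $\Sigma_0=I_p$, $\Sigma_\theta\succeq I_p/2$ and
$\Sigma_\theta-\Sigma_{-\theta}=2\delta\sym B(\theta)$.

We first check Assumption~\ref{ass:moment}. For a unit vector $v$, let
$u=\{I_p+\delta B(\theta)\}^\top v$ and $V=(B_1^\top v,\dots,B_d^\top v)$. The
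constraint in \eqref{eq:ell} gives $\|V\|_\F\le1$. Given $g$, the variable
$v^\top y$ is centered Gaussian with variance $s/2$, where
\[
s=\|u+\delta V(g-\theta)\|^2+1-\delta^2\|V\|_\F^2 .
\]
We have $\E s=1+\|u\|^2$ and
\[
\Var s=4\delta^2\|V^\top u\|^2+2\delta^4\|V^\top V\|_\F^2\le2\delta^2(\E s)^2 .
\]
The kurtosis of $v^\top y$ is thus
$3\E s^2/(\E s)^2\le3(1+2\delta^2)\le K$, for every $\theta$.

We next choose a prior. Let $w_j=N(B_j)/\ell$, so that $\sum_jw_j^4=1$ and
$\sum_jw_j^2N(B_j)^2=\ell^2$. Put $\theta_j=(\eta/n)^{1/2}w_j\xi_j$, where
$0<\eta\le1/4$ is fixed below. Assumption~\ref{ass:cotype} gives
$\E N(B(\theta))^2\ge\eta\ell^2/(\kappa^2n)$. By Kahane's inequality (Ledoux
and Talagrand, 1991, Theorem 4.7), $\E N(B(\theta))^4$ is at most an absolute
constant times $\{\E N(B(\theta))^2\}^2$. The Paley--Zygmund inequality
therefore gives an absolute $\pi_0>0$ with
\[
\PP\{N(B(\theta))^2\ge\eta\ell^2/(2\kappa^2n)\}\ge2\pi_0 .
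\]
At least one of $N(\Sigma_\theta-I_p)$ and $N(\Sigma_{-\theta}-I_p)$ is at
least $\delta N(B(\theta))$, and the prior is symmetric. Hence the event
\[
\mathcal E=\{N(\Sigma_\theta-I_p)\ge\eps_0\},\qquad
\eps_0=\delta(\eta/2)^{1/2}\ell/(\kappa\sqrt n),
\]
has probability at least $\pi_0$.

Let the first population be $P_0$. Let the second be $P_0$ under the null, and
$P_\theta$ under the alternative, with $\theta$ drawn from the prior
conditioned on $\mathcal E$. Given the $n$ latent vectors $g$ of the second
sample, the law of the data does not depend on $\theta$. The $\chi^2$
divergence of the data is therefore at most that of these latent vectors. Let
$\theta,\theta'$ be independent draws from the unconditioned prior, and put
$W=n\theta^\top\theta'=\eta\sum_jw_j^2\xi_j\xi_j'$. Then $\E e^W\ge1$ and
$\E e^{2W}\le e^{2\eta^2}$, so
\[
\chi^2\le\E(e^W-1\mid\theta,\theta'\in\mathcal E)
\le\pi_0^{-2}\,\E|e^W-1|\le\pi_0^{-2}(e^{2\eta^2}-1)^{1/2}.
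\]
Choose $\eta$, depending only on $\alpha$ and $\beta$, so that the right side
is below $(1-\alpha-\beta)^2$. The total variation distance is then below
$1-\alpha-\beta$. No test of size $\alpha$ can have power $1-\beta$ throughout
$\mathcal E$, and hence $\eps^*(N,I_p)\ge\eps_0$.
\end{proof}

\begin{lemma}\label{lem:gt}
Let $\|\cdot\|_*$ be a seminorm on $\R^{p\times q}$ that has cotype 2 with
constant $\kappa$ and satisfies $\|X\|_*\le\ell\|X\|_\op$. There are positive
semidefinite $F,F'$ with $\tr F+\tr F'=1$ such that, for all $X$,
\[
\|X\|_*^2\le4\kappa^4\ell^2\{\tr(FXX^\top)+\tr(F'X^\top X)\}.
\]
\end{lemma}

\begin{proof}
Let $\lambda\ge0$ be the least number such that, for all finite families,
\[
\sum_i\|X_i\|_*^2\le\lambda^2\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|_\op,
\Big\|\sum_iX_i^\top X_i\Big\|_\op\Big\}.
\]
It is finite, since $\lambda^2\le p\ell^2$. On the compact convex set of pairs
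$(F,F')$ in the statement, consider the affine functions
\[
(F,F')\mapsto\sum_i\big[\lambda^2\{\tr(FX_iX_i^\top)+\tr(F'X_i^\top X_i)\}-\|X_i\|_*^2\big].
\]
They form a convex cone, and each has a nonnegative maximum. By the minimax
theorem they are all nonnegative at one pair $(F,F')$. Thus
\begin{equation}\label{eq:pietsch}
\|X\|_*^2\le\lambda^2\{\tr(FXX^\top)+\tr(F'X^\top X)\}\quad\text{for all }X.
\end{equation}

It remains to show that $\lambda\le2\kappa^2\ell$. Suppose that
$\sum_iX_iX_i^\top\preceq I$ and $\sum_iX_i^\top X_i\preceq I$, and put
$Y=\sum_i\xi_iX_i$. Using $(Z+Z^\top)^2\preceq2(ZZ^\top+Z^\top Z)$, we get
\begin{align*}
\E(YY^\top)^2&=\Big(\sum_iX_iX_i^\top\Big)^2+\sum_{i<j}(X_iX_j^\top+X_jX_i^\top)^2\\
&\preceq I+2\sum_{i\ne j}X_iX_j^\top X_jX_i^\top\preceq3I .
\end{align*}
Likewise $\E(Y^\top Y)^2\preceq3I$. Write $Y=Y_1+Y_2$ by splitting each
singular value $\sigma$ of $Y$ into $\min(\sigma,\kappa)$ and
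$(\sigma-\kappa)_+$. Then $\|Y_1\|_*\le\kappa\ell$. Since
$(\sigma-\kappa)_+\le\sigma^2/(4\kappa)$, we have
$Y_2Y_2^\top\preceq(YY^\top)^2/(16\kappa^2)$, and similarly for
$Y_2^\top Y_2$. So \eqref{eq:pietsch} gives
$\E\|Y_2\|_*^2\le3\lambda^2/(16\kappa^2)$. By cotype,
\[
\Big(\sum_i\|X_i\|_*^2\Big)^{1/2}\le\kappa(\E\|Y\|_*^2)^{1/2}\le\kappa^2\ell+\lambda/2 .
\]
Taking the supremum over families gives $\lambda\le\kappa^2\ell+\lambda/2$.
\end{proof}

\begin{lemma}\label{lem:factor}
Under Assumption~\ref{ass:cotype},
$\rho(N,I_p)\le C\kappa^2\log^{3/4}(2p)\,\ell(N)$ with an absolute constant
$C$.
\end{lemma}

\begin{proof}
Let $\ell=\ell(N)$, $d=p+1$ and $H=\sum_{j\le d}1/j$. On block rows
$(B_1,\dots,B_d)\in\R^{p\times pd}$, define
\[
\|(B_1,\dots,B_d)\|_*^2=\sum_{j=1}^d(jH)^{-1/2}N(B_j)^2 .
\]
This seminorm has cotype 2 with constant $\kappa$. The squared operator norm of
the block row is $\|\sum_jB_jB_j^\top\|_\op$, and $\sum_j(jH)^{-1}=1$. So the
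Cauchy--Schwarz inequality and \eqref{eq:ell} give
$\|\cdot\|_*\le\ell\|\cdot\|_\op$.

Take $F,F'$ from Lemma~\ref{lem:gt}, and let $F_1,\dots,F_d$ be the diagonal
$p\times p$ blocks of $F'$. For the block row with $X$ in position $j$ and
zeros elsewhere, that lemma gives
\[
(jH)^{-1/2}N(X)^2\le4\kappa^4\ell^2\{\tr(FXX^\top)+\tr(F_jX^\top X)\}.
\]
Put $R=F+\sum_jF_j+I_p/p$. Then $\tr R=2$, and the eigenvalues
$r_1\le\dots\le r_p$ of $R$ lie in $[1/p,1+1/p]$, so $r_p/r_1\le d$. Sum the
last display over $j\le k$, use $\sum_{j\le k}j^{-1/2}\ge\sqrt k$, and write
matrices in an orthonormal eigenbasis of $R$. For all $X$ and all integers
$1\le k\le d$, this gives
\begin{equation}\label{eq:scales}
N(X)^2\le4\kappa^4\ell^2\sqrt H\sum_{a,b}\Big(\sqrt k\,r_a+\frac{r_b}{\sqrt k}\Big)X_{ab}^2 .
\end{equation}

Let $\Delta$ be symmetric, and let $X$ be the upper triangular matrix with
$\sym X=\Delta$. Put $S=1+\lfloor\log_2d\rfloor$ and write
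$X=\sum_{s=0}^{S-1}X^{(s)}$, where $X^{(s)}$ keeps the entries with
$2^s\le r_b/r_a<2^{s+1}$. Apply \eqref{eq:scales} to $X^{(s)}$ with $k=2^s$.
On its support, $\sqrt k\,r_a+r_b/\sqrt k\le(1+\sqrt2)\sqrt{r_ar_b}$. Also
$\sum_{a,b}\sqrt{r_ar_b}\,X_{ab}^2\le2\|R^{1/4}\Delta R^{1/4}\|_\F^2$.
Therefore
\[
N(\Delta)^2\le S\sum_sN(X^{(s)})^2
\le20\kappa^4\ell^2S\sqrt H\,\|R^{1/4}\Delta R^{1/4}\|_\F^2 .
\]
So $A=(20\kappa^4\ell^2S\sqrt H\,R)^{1/4}$ belongs to $\cA(N)$, and
$\|AA^\top\|_\F^2=40\kappa^4\ell^2S\sqrt H$. Both $S$ and $H$ are at most an
absolute multiple of $\log(2p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test} and Remarks 2 and \ref{rem:stud}]
The $x_{ij}$ are centered with covariance $\Sigma_i$, and their marginals have
kurtosis at most $(K+3)/2\le K$. Put $\sigma=\|A\Sigma_1A^\top\|_\F$,
$h=\|A\Delta A^\top\|_\F$ and $\Gamma=\Cov(\vect D_1)$. For $m\ge K$,
Lemma~\ref{lem:var} gives $\Var V_A\le8K\sigma^4/m$. Hence
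$\sigma^2/2\le V_A\le2\sigma^2$, except with probability at most $32K/m$. This
is at most $\min(\alpha,\beta)/2$ if $C_1$ is large.

Under $H_0$, $\|\Gamma\|_\F\le2K\sigma^2$, so $\E T_A=0$ and
$\Var(mT_A)\le16K^2\sigma^4$. Chebyshev's inequality gives
$\PP(mT_A>6K\alpha^{-1/2}\sigma^2)\le\alpha/2$. This proves the size bound.

In general $\|A\Sigma_2A^\top\|_\F\le\sigma+h$, so
$\|\Gamma\|_\F\le3K(\sigma^2+h^2)$. Write $J=J(A,\Delta)$ and
$u=9K(1/J+1/n)$. Since $m\ge n/3$, Lemma~\ref{lem:var} gives
$\PP(T_A<h^2/2)\le16(u+u^2)$, which is at most $\beta/2$ if $C_1$ is large. If
$T_A\ge h^2/2$ and $V_A\le2\sigma^2$, then $mT_A\ge J\sigma^2/6$, and the test
rejects provided $C_1>144K\alpha^{-1/2}$.

For the multiplier bootstrap, the conditional Chebyshev inequality bounds the
critical value by
$\alpha^{-1/2}\binom m2^{-1}[\sum_{j<k}\{\tr(D_jD_k)\}^2]^{1/2}$. Since
$\E\{\tr(D_1D_2)\}^2\le(\|\Gamma\|_\F+h^2)^2$, this is at most
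$C(\sigma^2+h^2)/m$ with probability at least $1-\beta/2$. That bound is below
$h^2/2$ if $C_1$ is large.

In the setting of Remark~\ref{rem:stud}, the variances used by Shu and Zhu for
studentization lie in $[c_H/n,5K/n]$. The numerator of their ratio is therefore
at least $nh^2/(10K)$. By Lemma~\ref{lem:var}(b), its denominator is at most
$5K\sigma^2/c_H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
For nonsingular $A$, put $R=(\Sigma^{1/2}A^\top A\Sigma^{1/2})^2$. Then
$\|A\Sigma A^\top\|_\F^2=\tr R$. The operator $R^{1/2}\otimes R^{1/2}$
preserves the symmetric and the antisymmetric matrices, and $Q$ vanishes on the
latter. Hence $A\in\cA(N)$ if and only if $Q\preceq R^{1/2}\otimes R^{1/2}$.

For commuting positive definite $X,Y$, the largest symmetric $Z$ with
$\left(\begin{smallmatrix}X&Z\\Z&Y\end{smallmatrix}\right)\succeq0$ is
$(XY)^{1/2}$ (Ando, 1979). So each $A\in\cA(N)$ gives the feasible pair
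$(R,R^{1/2}\otimes R^{1/2})$. Conversely, if $(R,Z)$ is feasible, then so is
$(R+tI_p,Z)$, and hence
$Q\preceq Z\preceq(R+tI_p)^{1/2}\otimes(R+tI_p)^{1/2}$. This proves the last
claim, and letting $t\to0$ proves \eqref{eq:sdp}. The minimum is attained by
compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:lf}]
Let $A$ be as in the statement. If $\Sigma_1\preceq\Sigma$, then
$J(A,\Delta)\ge nN(\Delta)^2/\{4\rho(N,\Sigma)^2\}$, so Theorem~\ref{thm:test}
gives the upper bound. Lemmas~\ref{lem:lower} and \ref{lem:factor} give the
lower bound.Each marginal of \eqref{eq:model} is a polynomial of degree two in Gaussian
variables, and hence is sub-exponential. If $p<n^2$, the prior satisfies
$\|B(\theta)\|_\op^2\le\|\theta\|^2\le\eta\sqrt{p+1}/n\le1/4$. Then
\eqref{eq:sigmatheta} gives $I_p/2\preceq\Sigma_\theta\preceq2I_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
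Take $\Sigma=I_p$ and $N=\|\cL\,\cdot\,\|$, and let $y$ follow
\eqref{eq:model} with $\theta=0$. The $g_j$ are centered and orthonormal in
$L_2$. Moreover $\E\{g_j\cL(yy^\top)\}=\delta u_j$, where
$u_j=\cL(\sym B_j)$. Bessel's inequality gives
$\Cov\{\cL(yy^\top)\}\succeq\delta^2\sum_ju_ju_j^\top$. Thus
\[
\nu(\cL,I_p)\ge\delta^2\Big(\sum_j\|u_j\|^4\Big)^{1/2}=\delta^2\ell(N)^2 .
\]
By Lemma~\ref{lem:factor}, some $A\in\cA(N)$ has
$\|AA^\top\|_\F^2\le C\log^{3/2}(2p)\,\nu(\cL,I_p)$. Since
$\|A\Delta A^\top\|_\F\ge\|\cL\Delta\|$ for all $\Delta$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $S\ge1$ be the largest integer with $2\cdot16^S\le p$, and let $k=4^S$.
Then $S$ is of order $\log(2p)$. We construct $N$ with
$\rho(N,I_p)^2\ge cS^2$ and $n\eps^*(N,I_p)^2\le C\sqrt S$.

\emph{Construction.} There are $k\times k$ matrices $O_1,\dots,O_k$ with
entries $\pm k^{-1/2}$, and an absolute constant $C_0$, such that
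$\|\sum_bv_bO_b\|_\op\le C_0\|v\|$ for all $v$. To see this, choose the signs
independently. For fixed unit vectors $u,v,w$, Hoeffding's inequality gives
$\PP(|\sum_bv_bu^\top O_bw|>t)\le2e^{-kt^2/2}$. The supremum over $u,v,w$ is at
most four times the maximum over three $1/4$-nets, each of size at most $9^k$.
A union bound with $t=4$ proves the claim.

For $1\le s\le S$, choose pairwise disjoint coordinate sets $U_s$ and $W_s$ of
sizes $k$ and $4^sk$. They use at most $2\cdot16^S$ coordinates. Let
$E_{s1},\dots,E_{sk}$ list the $k\times4^sk$ matrices $e_a^\top\otimes O_b$,
where $e_a$ runs over the standard basis of $\R^{4^s}$ and $b\le k/4^s$. Then
$\|E_{si}\|_\F^2=k$ and
\begin{equation}\label{eq:E}
\Big\|\sum_iv_iE_{si}\Big\|_\op\le C_0\|v\|,\quad
\sum_iE_{si}E_{si}^\top\preceq C_0^2kI,\quad
\sum_iE_{si}^\top E_{si}\preceq C_0^2k4^{-s}I .
\end{equation}
Define linear maps into $\R^k$ by
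\[
(\cL_s\Delta)_i=\frac{\tr(E_{si}^\top\Delta_{U_sW_s})}{2^{s/2}k},\qquad
\cL=\sum_{s=1}^S\cL_s ,
\]
and let $N(\Delta)=\|\cL\Delta\|$.

\emph{Lower bound on $\rho$.} Let $\Delta_i$ be the symmetric matrix whose
$(U_s,W_s)$ block is $2^{s/2}k^{-1/2}E_{si}$ for every $s$, and which vanishes
outside these blocks and their transposes. Then
$(\cL\Delta_i)_i=S/\sqrt k$, so $\sum_{i\le k}N(\Delta_i)^2\ge S^2$.

The map $\Phi(X)=\sum_i\Delta_iX\Delta_i$ on symmetric matrices preserves order
and is self-adjoint for the Frobenius inner product. Let $Z$ be diagonal, equal
to $2^s$ on $U_s$ and to 1 elsewhere. By \eqref{eq:E},
$\Phi(Z)\preceq C_0^2Z$. Every symmetric $X$ lies between $-tZ$ and $tZ$ for
some $t$, so $\|\Phi^r(X)\|_\F=O(C_0^{2r})$ as $r\to\infty$. All eigenvalues of
$\Phi$ therefore have modulus at most $C_0^2$. For $A\in\cA(N)$ and
$M=A^\top A$,
\[
S^2\le\sum_i\|A\Delta_iA^\top\|_\F^2=\tr\{M\Phi(M)\}\le C_0^2\|AA^\top\|_\F^2 .
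\]
Hence $\rho(N,I_p)\ge S/C_0$.

\emph{A better test.} Let $x$ be centered, satisfy Assumption~\ref{ass:moment}
and have covariance at most $2I_p$. Define $\Psi_s:\R^k\to L_2$ by
$\Psi_sv=v^\top\cL_s(xx^\top)$, and put $\Psi=\sum_s\Psi_s$. The matrix
$\sum_iv_iE_{si}$ has $k$ rows, so its $S_1$ norm is at most $kC_0\|v\|$.
Lemma~\ref{lem:var}(b) then gives $\|\Psi_s\|_\op^2\le4KC_0^22^{-s}$. By
\eqref{eq:E} we also have
$\|\cL_s(xx^\top)\|\le C_0\|x_{U_s}\|\|x_{W_s}\|/(2^{s/2}k)$. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:var}(b) give
$\E\|x_{U_s}\|^2\|x_{W_s}\|^2\le4K4^sk^2$. So the Hilbert--Schmidt norm
satisfies $\|\Psi_s\|_\F^2\le4KC_0^22^s$.

For $j\le k$, choose the integer $t$ with $4^t\le j<4^{t+1}$. The $j$th
singular value of $\Psi$ is at most
\[
j^{-1/2}\sum_{s\le t}\|\Psi_s\|_\F+\sum_{s>t}\|\Psi_s\|_\op
\le C(j^{-1/2}2^{t/2}+2^{-t/2})\le Cj^{-1/4}.
\]
Since $\Cov\{\cL(xx^\top)\}\preceq\Psi^*\Psi$, it follows that
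\begin{equation}\label{eq:noise}
\|\Cov\{\cL(xx^\top)\}\|_\F^2\le C\sum_{j\le k}j^{-1}\le CS .
\end{equation}

Let $U$ be the statistic of Lemma~\ref{lem:var}(a) for the vectors
$\cL(x_{2j}x_{2j}^\top-x_{1j}x_{1j}^\top)$. Reject if $\phi_{I_p}$ rejects at
level $\alpha/2$, or if $U>C_2\sqrt S/m$. Suppose that $\Sigma_1\preceq I_p$.
By \eqref{eq:noise} and Chebyshev's inequality, the size is at most $\alpha$
for large $C_2$. If $\|\Delta\|_\F\ge1$, then $J(I_p,\Delta)\ge n/p$, and
Theorem~\ref{thm:test} gives power $1-\beta$ for $n\ge Cp$. Otherwise
$\Sigma_2\preceq2I_p$, and \eqref{eq:noise} applies to both samples. Then
$\E U=N(\Delta)^2$ and $\Var U\le C\{N(\Delta)^2\sqrt S/m+S/m^2\}$. The power
is at least $1-\beta$ once $N(\Delta)^2\ge C\sqrt S/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
(i) Condition on the training data, and apply Theorem~\ref{thm:test} in each
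block with both error probabilities equal to $1/4$. The blocks are independent.
By Hoeffding's inequality, the majority vote for a given candidate rejects
under $H_0$ with probability at most $e^{-b/8}$. It fails to reject with at
most the same probability if $J(\hat A_l,\Delta)\ge C\log(2L)$. The size is
thus at most $Le^{-b/8}\le\alpha$, and the power is at least $1-\beta/2$.

(ii) Put $B=\Sigma_1+\gamma I_p$, $\hat B=\hat\Sigma+\gamma I_p$ and
$m_0=\lfloor n_1/4\rfloor$. The training vectors $z_j=B^{-1/2}x_{1j}$ have
covariance $\Sigma_z\preceq I_p$, with $d_\gamma=\tr\Sigma_z\le cn_1$. Let
$f(u)=\min(u^2,K)$. Since $u^2-f(u)\le u^4/(4K)$, we have
$\E f(v^\top z_1)\ge v^\top\Sigma_zv-1/4$ for $\|v\|\le1$. The function $f$ is
$2\sqrt K$-Lipschitz and $f(0)=0$. Symmetrization and the contraction principle
(Ledoux and Talagrand, 1991, Theorem 4.12) give
\[
\E\sup_{\|v\|\le1}\Big|\frac1{m_0}\sum_jf(v^\top z_j)-\E f(v^\top z_1)\Big|
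\le8\sqrt K\,\E\Big\|\frac1{m_0}\sum_j\xi_jz_j\Big\|
\le8\sqrt{\frac{Kd_\gamma}{m_0}} .
\]
For small $c$, the supremum is at most $1/4$ with probability at least
$1-\beta/4$. On this event
$B^{-1/2}\hat\Sigma B^{-1/2}\succeq\Sigma_z-I_p/2$, that is,
$\hat B\succeq B/2$.

Fix the index $l$ in the statement, and fix $A\in\cA(N_l)$ with
$\|ABA^\top\|_\F\le2\rho(N_l,B)$. We have
$\tr(A\Sigma_1A^\top)\le\|\Sigma_z\|_\F\|ABA^\top\|_\F$ and
$\|\Sigma_z\|_\F^2\le d_\gamma$. By Lemma~\ref{lem:var}(b),
\[
\E\|A\hat BA^\top\|_\F^2\le\|ABA^\top\|_\F^2+\frac{\E\|Ax_{11}\|^4}{m_0}
\le\Big(1+\frac{Kd_\gamma}{m_0}\Big)\|ABA^\top\|_\F^2 .
\]
Markov's inequality now shows that, with probability at least $1-\beta/2$,
$\hat B\succeq B/2$ and
\[
\|\hat A_l\Sigma_1\hat A_l^\top\|_\F\le2\|\hat A_l\hat B\hat A_l^\top\|_\F
\le4\|A\hat BA^\top\|_\F\le C\rho(N_l,B).
\]
On this event $\hat A_l\in\cA(N_l)$, so
$J(\hat A_l,\Delta)\ge cnN_l(\Delta)^2/\rho(N_l,B)^2$. Part (i) completes the
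proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
After reducing to the identity, take $B_1=I_p$ and the other $B_j=0$ in
\eqref{eq:ell}. As $\kappa$ is bounded by an absolute constant,
Lemma~\ref{lem:lower} gives $\sqrt n\,\eps^*(N,\Sigma)\ge cN(\Sigma)$. It
remains to show that $\rho(N,\Sigma)\le N(\Sigma)$.

In (i), let $M_k=\Sigma^{1/2}G_k^\top G_k\Sigma^{1/2}$, $R=\sum_kM_k^2$ and
$Z=\sum_kM_k\otimes M_k$. Then $Z\succeq Q$. The block matrix in
\eqref{eq:sdp} is $\sum_kY_k^\top Y_k\succeq0$, where
$Y_k=(M_k\otimes I_p,\ I_p\otimes M_k)$. Finally $\tr R=N(\Sigma)^2$.

In (ii), let $A=\Sigma^{(q-2)/4}$. H\"older's inequality for Schatten norms
gives $\|X\|_{S_q}\le(\tr\Sigma^q)^{1/q-1/2}\|AXA\|_\F$, while
$\|A\Sigma A\|_\F=(\tr\Sigma^q)^{1/2}$. Rescaling $A$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Fix a maximizing collection of stars. Let $A\in\cA(N)$ and $M=A^\top A$. For an
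edge $\{a,b\}$, the choice $X=e_ae_b^\top+e_be_a^\top$ gives
$1\le2(M_{aa}M_{bb}+M_{ab}^2)\le4M_{aa}M_{bb}$. A star with center $a$ and $d$
leaves thus contributes at least $M_{aa}^2+d/(16M_{aa}^2)\ge\sqrt d/2$ to
$\|M\|_\F^2$. Hence $\rho^2\ge s(\mathcal G)/2$.

For the reverse bound, regard both ends of a one-edge star as centers.
Maximality has three consequences. First, every non-isolated vertex is covered.
Otherwise it could join a neighboring center, or form a new star with an
uncovered neighbor or a neighboring leaf; removing that leaf costs at most
$\sqrt2-1<1$. Second, two leaves are adjacent only if they are the leaves of
one two-leaf star. Otherwise they could form a new star at a cost of at most
$\max\{2(\sqrt2-1),\sqrt3-1\}<1$. Third, if a leaf of a star with $d$ leaves is
adjacent to the center of a star with $d'$ leaves, then $d'\ge d-1$. Otherwise
moving the leaf would increase the sum, by strict concavity.

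For the diagonal $A$ in the statement, these facts give $M_{aa}M_{bb}\ge1/2$ on
every edge. Thus $A\in\cA(N)$. Moreover $\|M\|_\F^2\to2s(\mathcal G)$ as the
weights of the isolated vertices tend to zero. Theorem~\ref{thm:main} then
gives the upper bound on $\eps^*$.

For the lower bound, let $a_i$ be the center of the $i$th star and $b_{ij}$ its
$j$th leaf. Put $B_j=\sum_{i:d_i\ge j}e_{b_{ij}}e_{a_i}^\top$ and
$f_j=\#\{i:d_i\ge j\}$. Then $\sum_jB_jB_j^\top\preceq I_p$ and
$N(B_j)^2=f_j/4$. Lemma~\ref{lem:lower} gives
$n(\eps^*)^2\ge c(\sum_jf_j^2)^{1/2}$. Finally,
$\sum_jf_j^2=\sum_{i,i'}\min(d_i,d_{i'})$, and
\[
s(\mathcal G)=\sum_jf_j(\sqrt j-\sqrt{j-1})\le\sum_j\frac{f_j}{\sqrt j}
\le\Big(\sum_jf_j^2\Big)^{1/2}(1+\log d_{\max})^{1/2}.\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ando, T. (1979), `Concavity of certain maps on positive definite matrices and
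applications to Hadamard products', \emph{Linear Algebra and its Applications}
\textbf{26}, 203--241.

Butucea, C. and Zgheib, R. (2016), `Sharp minimax tests for large covariance
matrices and adaptation', \emph{Electronic Journal of Statistics} \textbf{10},
1927--1972.

Cai, T., Liu, W. and Xia, Y. (2013), `Two-sample covariance matrix testing and
support recovery in high-dimensional and sparse settings', \emph{Journal of the
American Statistical Association} \textbf{108}, 265--277.

Cai, T. T. and Ma, Z. (2013), `Optimal hypothesis testing for high dimensional
covariance matrices', \emph{Bernoulli} \textbf{19}, 2359--2388.

Diakonikolas, I. and Kane, D. M. (2016), `A new approach for testing properties
of discrete distributions', \emph{Proceedings of the 57th IEEE Symposium on
Foundations of Computer Science}, 685--694.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990), `Minimax risk over
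hyperrectangles, and implications', \emph{The Annals of Statistics}
\textbf{18}, 1416--1437.

Haagerup, U. (1985), `The Grothendieck inequality for bilinear forms on
$C^*$-algebras', \emph{Advances in Mathematics} \textbf{56}, 93--116.

Haagerup, U. and Musat, M. (2007), `On the best constants in noncommutative
Khintchine-type inequalities', \emph{Journal of Functional Analysis}
\textbf{250}, 588--624.

Han, F., Xu, S. and Zhou, W.-X. (2018), `On Gaussian comparison inequality and
its application to spectral analysis of large random matrices',
\emph{Bernoulli} \textbf{24}, 1787--1833.

Hansen, P. R., Ploberger, W. and Tong, C. (2026), `Local optimality and
rigidity of Frobenius tests for dense high-dimensional covariance
alternatives', arXiv:2609.27200.

Ingster, Yu. I. and Suslina, I. A. (2003), \emph{Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}, Springer.

Junge, M. (2005), `Embedding of the operator space $OH$ and the logarithmic
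``little Grothendieck inequality''\,', \emph{Inventiones Mathematicae}
\textbf{161}, 225--286.

Ledoux, M. and Talagrand, M. (1991), \emph{Probability in Banach Spaces},
Springer.

Li, J. and Chen, S. X. (2012), `Two sample tests for high-dimensional
covariance matrices', \emph{The Annals of Statistics} \textbf{40}, 908--940.

Pisier, G. (1978), `Grothendieck's theorem for noncommutative $C^*$-algebras,
with an appendix on Grothendieck's constants', \emph{Journal of Functional
Analysis} \textbf{29}, 397--415.

Pisier, G. (1986), \emph{Factorization of Linear Operators and Geometry of
Banach Spaces}, CBMS Regional Conference Series 60, American Mathematical
Society.

Pisier, G. (1996), `The operator Hilbert space $OH$, complex interpolation and
tensor norms', \emph{Memoirs of the American Mathematical Society}
\textbf{122}(585).

Pisier, G. and Shlyakhtenko, D. (2002), `Grothendieck's theorem for operator
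spaces', \emph{Inventiones Mathematicae} \textbf{150}, 185--217.

Regev, O. and Vidick, T. (2014), `Elementary proofs of Grothendieck theorems
for completely bounded norms', \emph{Journal of Operator Theory} \textbf{71},
491--505.

Schott, J. R. (2007), `A test for the equality of covariance matrices when the
dimension is large relative to the sample sizes', \emph{Computational
Statistics \& Data Analysis} \textbf{51}, 6535--6542.

Shu, H. and Zhu, T. (2026), `High-dimensional two-sample covariance testing
with null-preserving transformations', arXiv:2610.11249.

Tomczak-Jaegermann, N. (1974), `The moduli of smoothness and convexity and the
Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$', \emph{Studia
Mathematica} \textbf{50}, 163--182.

Wang, P. (2026), `When does covariance adjustment cost power in
high-dimensional two-sample mean tests?', arXiv:2612.45183.

Wu, T.-L. and Li, P. (2020), `Projected tests for high-dimensional covariance
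matrices', \emph{Journal of Statistical Planning and Inference} \textbf{207},
73--85.
\endgroup

\end{document}
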